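# Measuring Concentration from Both Sides: Intrinsic Robustness from a Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration function of an input distribution limits the adversarial robustness of every imperfect classifier. Existing methods for measuring it search a fixed family of error regions, so they can show that a distribution is not concentrated but cannot show that it is. We give a two-sided method for $\ell_2$ perturbations that applies to every bounded distribution and accounts for all measurable error regions. Its extra ingredient is the denoiser that a diffusion model is trained to compute. For any fixed accuracy, it estimates a noise-tolerant version of the concentration function in polynomial time, up to a factor of order $\log^{3/2} n$ in the perturbation strength. The number of data points is independent of the dimension $n$. When small error regions expand, the same method efficiently learns a robust classifier that competes with all measurable classifiers, using a constant number of labels.

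## 1 Introduction

Accurate classifiers can often be fooled by small changes to their inputs. One proposed explanation is concentration of measure: if every set of noticeable probability is close to most inputs, then so is the error region of any imperfect classifier (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019a).

Mahloujifar et al. (2019b) asked whether this explanation applies to concrete distributions. They estimated concentration by searching for slowly expanding error regions built from balls or rectangles. A successful search refutes concentration, but a failed search proves nothing, because a better region may lie outside the family. This leaves a basic question: *can an efficient method determine how concentrated an arbitrary distribution is?* They also set aside the problem of finding a classifier that attains the possible robustness.

Samples alone cannot answer the first question (Remark 3.4). We show that a denoiser supplies the missing information.

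**Contributions.** Our method starts Langevin dynamics from two data points, drives both copies with the same noise, and checks whether they meet. We prove that the outcomes determine the concentration function, up to added Gaussian noise and a polylogarithmic factor in the perturbation strength (Theorem 3.2). The only assumption on the distribution is bounded support. We then use the same test to learn robust classifiers (Theorem 4.1). The hypothesis there is a weak form of concentration, so the property behind the impossibility results also makes robust learning tractable.

**Related Work.** The guarantee of Mahloujifar et al. (2019b) is asymptotic, and their optimization is heuristic. Prescott et al. (2021) obtained better estimates with half-spaces, which are optimal in Gaussian cases. The recent resolution of the Kannan–Lovász–Simonovits conjecture shows that half-spaces determine the isoperimetric constant of any log-concave measure up to a universal factor (see Bizeul et al., 2026). Smooth generators give bounds in the opposite direction (Fawzi et al., 2018). None of these results gives a two-sided estimate for general distributions. Denoisers have been used to make a given classifier robust (Carlini et al., 2023), whereas our learner needs no such classifier.

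Our test resembles random-walk testers for graph expansion and clustering (Goldreich & Ron, 2000; Czumaj et al., 2015). Those wait for independent walks to collide, which would take exponential time here. Using shared noise comes from coupling diagnostics (Johnson, 1996) and synchronization by noise (Flandoli et al., 2017).

The analysis uses expander decomposition (Kannan et al., 2004), forward–backward martingales (Lyons & Zheng, 1988), and a bound on posterior covariances. For log-concave measures such bounds go back to Eldan (2013). We give a self-contained proof under a Poincaré inequality. It borrows the pairing of that inequality with Appell polynomials (Liu & Li, 2022; see also Bizeul et al., 2026), polynomial approximation of denoisers (Gatmiry et al., 2024), and operator bounds for tensor diagrams (Mingo & Speicher, 2012).

**Notation.** We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The expansion $\mathcal E_\epsilon$ is the union of the closed Euclidean balls $\mathrm{Ball}(x,\epsilon)$ over $x\in\mathcal E$. The letter $Z$ denotes an independent standard Gaussian vector in $\mathbb R^n$, and $\mu_s$ is the law of $X+sZ$ for $X\sim\mu$. Constants $C,c>0$ are universal, and $C_\delta$ depends only on $\delta$.

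## 2 Robustness, Concentration and Noise

**Definition 2.1 (Concentration Function; Mahloujifar et al., 2019b).** With the infimum taken over all measurable sets,
$$h(\mu,\alpha,\epsilon)=\inf\{\mu(\mathcal E_\epsilon):\mu(\mathcal E)\ge\alpha\}.$$

A classifier with error region $\mathcal E$ has risk $\mu(\mathcal E)$ and adversarial risk $\mu(\mathcal E_\epsilon)$. Thus $1-h$ is the *intrinsic robustness* of classifiers with risk at least $\alpha$. We measure a version in which the inputs may also carry random noise.

**Definition 2.2 (Noise-Tolerant Concentration Function).**
$$h^*(\mu,\alpha,\epsilon)=\sup_{0\le\tau\le\epsilon}h(\mu_\tau,\alpha,\epsilon).$$

Clearly $h\le h^*$. In the other direction, for a half-space $\mathcal H$, $\tau\le\epsilon$ and $t=\epsilon\sqrt{2\log(1/\delta)}$,
$$\mu_\tau(\mathcal H_t)\ge\mu(\mathcal H)-\delta,\qquad \mu_\tau(\mathcal H_{t+\epsilon})\le\mu(\mathcal H_{2t+\epsilon})+\delta.$$
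Up to this slack, $h^*$ lies between $h$ and the best half-space estimate of $h$.

**Definition 2.3 (Denoiser).** The *denoiser* of $\mu$ at level $s$ is $D_s(y)=\mathbb E[X\mid X+sZ=y]$. A function $\hat D_s$ has *error* $\mathbb E_{\mu_s}|\hat D_s-D_s|^2$.

If $\rho_s$ is the density of $\mu_s$, differentiation gives
$$D_s(y)=y+s^2\nabla\log\rho_s(y),\qquad \nabla D_s(y)=s^{-2}\,\mathrm{Cov}(X\mid X+sZ=y).\tag{1}$$

## 3 Method for Measuring Concentration with a Denoiser

A two-sided method faces two obstacles:

1. It must rule out every error region, including regions with no short description.
2. Samples from a concentrated distribution are typically far apart, so their distances do not reveal whether a robust boundary can separate them.

We move the samples by a random process under which any fixed Lipschitz function changes slowly. Two samples that it brings together therefore cannot have been on opposite sides of a wide boundary. The main work is to show that it does bring samples together when the distribution is concentrated.

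A *run* with drift $b$ at level $s$ repeats the update
$$y\leftarrow y+\gamma\,(b(y)-y)+s\sqrt{2\gamma}\,g,\qquad g\sim\mathcal N(0,I_n),$$
where each step takes time $\gamma$. The parameters $m,\sigma,T,L,M,\gamma$ are fixed in Appendix A.

**Definition 3.1 (Link Graph).** Choose $s^2$ uniformly from $[\sigma^2/2,\sigma^2]$. Draw $x_1,\dots,x_m$ from $\mu$ and add Gaussian noise to get $y_i=x_i+sz_i$. A *trial* for $i,j$ starts runs with drift $\hat D_s$ at $y_i$ and $y_j$. They use independent noise for time $T$, then identical noise for time $T$. The trial succeeds if they end within distance $4s\sqrt L$. We *link* $i$ and $j$ if at least one of $M$ independent trials succeeds.

Our estimate is
$$\hat h=\min\{|U|/m:\ U\text{ is a union of connected components of the link graph},\ |U|\ge\alpha m\}.$$

**Theorem 3.2 (Two-Sided Measurement).** *Let $\mu$ be any distribution on $\mathrm{Ball}(0,R)\subset\mathbb R^n$. Let $\epsilon>0$, $0<\delta<\alpha<1-\delta$ and $N=\max\{2,n,R/\epsilon\}$. There are parameters*
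$$m=O(\delta^{-3}),\qquad \sigma\le C_\delta\,\epsilon\sqrt{\log N},\qquad K\le C_\delta\log^{3/2}N$$
*with the following property. If $\hat D_s$ has error at most $\epsilon^2N^{-C_\delta}$ for all $s\in[\sigma/\sqrt2,\sigma]$, then with probability at least $1-\delta$,*
$$h^*(\mu,\alpha-\delta,\epsilon)-\delta\ \le\ \hat h\ \le\ h(\mu_\sigma,\alpha+\delta,K\epsilon)+\delta\ \le\ h^*(\mu,\alpha+\delta,K\epsilon)+\delta.$$
*Computing $\hat h$ takes $N^{C_\delta}$ arithmetic operations and denoiser calls.*

**Remark 3.3.** A small $\hat h$ shows that the clean distribution has a robust error region. A large $\hat h$ shows that every classifier with risk at least $\alpha+\delta$ on the noisy distribution has large adversarial risk there. We do not claim the second conclusion for clean inputs.

**Remark 3.4.** A birthday argument shows that the denoiser cannot be omitted. Let $\mu$ be uniform on the unit sphere, and let $\mu'$ be uniform on $\lceil e^{\sqrt n}\rceil$ random points of the sphere. Polynomially many samples cannot distinguish them. For fixed $\alpha$ and $\epsilon$ a large multiple of $1/\sqrt n$, the value $h(\mu,\alpha,\epsilon)$ is close to $1$. But unions of the half-spaces $\{y:\langle y,x\rangle\ge1/2\}$ over atoms $x$ give $h^*(\mu',\alpha,K\epsilon)=\alpha+o(1)$.

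The proof rests on the four statements below. All proofs are in Appendix A.

### 3.1 Concentrated Pieces Are Linked

We first split $\mu$ into weakly connected pieces. A piece is *heavy* if its mass is at least $\delta/4$, and *light* otherwise. Put $\Gamma=13000/\delta^4$.

**Lemma 3.5 (Decomposition).** *The support of $\mu$ has a finite partition into pieces such that:*

1. *For every union $\mathcal A$ of pieces and every $\tau\le\epsilon$, some set $\mathcal E$ satisfies $\mu_\tau(\mathcal E)\ge\mu(\mathcal A)-\delta/2$ and $\mu_\tau(\mathcal E_\epsilon)\le\mu(\mathcal A)+\delta/4$.*
2. *If $X$ has law $\mu$ conditioned on a heavy piece, then every square-integrable $f$ satisfies*
$$\mathrm{Var}\,f(X)\le\Gamma\,\mathbb E\,\mathrm{Var}(f(X)\mid X+2\epsilon Z).\tag{2}$$

Inequality (2) gives a Poincaré inequality after smoothing. The next result then shows that the denoiser of a heavy piece is a contraction at almost all noisy inputs.

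**Proposition 3.6.** *Suppose $\mathrm{Var}\,f(X)\le\eta\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$. Let $Y=X+Z$ and $D(y)=\mathbb E[X\mid Y=y]$. Then*
$$\Pr\big[\|\nabla D(Y)\|>1/4\big]\le Cn^2e^{-c/\eta}.$$

The algorithm knows neither the pieces nor their denoisers, and a typical run may leave its piece. We show that, with inverse-polynomial probability, both runs in a trial nevertheless track the dynamics of their piece. This is why trials are repeated.

**Lemma 3.7 (Completeness).** *With probability at least $1-3\delta/10$, every two samples from the same heavy piece are linked.*

### 3.2 Links Respect Robust Boundaries

For the analysis, add independent Gaussian noise of variance $\sigma^2-s^2$ to each $y_i$. The resulting points $y_i^+$ are i.i.d. with law $\mu_\sigma$.

**Lemma 3.8 (Soundness).** *Fix a nonempty set $\mathcal E$. With probability at least $1-\delta/10$, all $i,j$ in the same component satisfy*
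$$|\mathrm{dist}(y_i^+,\mathcal E)-\mathrm{dist}(y_j^+,\mathcal E)|<K\epsilon.$$

## 4 Finding Robust Classifiers

Suppose $X\sim\mu$ comes with a label $\ell\in\{0,1\}$, with an arbitrary joint distribution. Define
$$\mathrm{Err}_\epsilon(f;X)=\Pr[\exists\,x'\in\mathrm{Ball}(X,\epsilon):f(x')\ne\ell].$$
This is the adversarial risk of Section 2 when perturbations preserve the ground truth. Let
$$\mathrm{OPT}=\inf_f\ \mathrm{Err}_{K\epsilon}(f;X+\sigma Z),$$
where $f$ ranges over all measurable classifiers.

Our learner draws $s$ and stores $y_1,\dots,y_{m-1}$ with their labels. Given an input $x$, it builds the link graph with $x_m=x$. It *votes* with the label of a uniformly random other vertex in the component of $m$, or arbitrarily if there is none. Let $\hat f(x)$ be the more likely vote, as in randomized smoothing (Cohen et al., 2019).

**Theorem 4.1.** *In the setting of Theorem 3.2, suppose $h(\mu,\delta,\epsilon)\ge2\delta$. Then*
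$$\mathbb E\,\mathrm{Err}_\epsilon(\hat f;X)\le5\,\mathrm{OPT}+5\delta.$$
*The bound holds even if $\hat f$ is counted as wrong wherever the correct vote has probability below $0.55$. Thus it suffices to take the majority of a few votes, each computed in time $N^{C_\delta}$.*

The hypothesis says only that sets of mass at least $\delta$ expand to mass at least $2\delta$. The classes may be multimodal, and their means need not be separated.

## 5 Conclusion

With an accurate denoiser, the noise-tolerant concentration function of any bounded distribution can be measured from both sides in polynomial time. When small sets expand, a robust classifier can be found as well. The polynomial has large degree, and the accuracy of the denoiser is an assumption, so a practical version needs further work. We leave open whether $K$ can be constant, whether the added noise can be removed, and whether a similar method exists for $\ell_\infty$.

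## A Proofs of the Results in Sections 3 and 4

With $C$ sufficiently large, set
$$m=\lceil C\delta^{-3}\rceil,\qquad \beta=\frac{\delta}{10m},\qquad I=1+\frac{320\log(4/\delta)}{\delta^2},\qquad T=\lceil A\log N\rceil,\qquad L=\frac{10IT}{\beta},$$
$$M=\lceil e^{46L}\rceil,\qquad \gamma=1/\lceil e^{100L}\rceil,\qquad \sigma=C\epsilon\sqrt{\Gamma L},\qquad K=20mL\sigma/\epsilon.$$
Choose $A=A(\delta)$ so large that each of the finitely many polynomials in $N,T,1/\delta$ arising below is at most $e^{T/10}$. Note that $L\ge10T$. We require the denoiser error to be at most $\gamma\epsilon^2$.

### A.1 Proof of Lemma 3.5

Let $\rho_{\mathcal A}$ be the density of $\mu|_{\mathcal A}*\mathcal N(0,4\epsilon^2I_n)$, and define
$$w(\mathcal A,\mathcal B)=\int\frac{\rho_{\mathcal A}\rho_{\mathcal B}}{\rho_{\mathbb R^n}}.$$
Divide the support into finitely many cells of diameter at most $2\epsilon$. Group the cells into pieces $\mathcal S_i$ so as to minimize
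$$\sum_{i<j}\Big(w(\mathcal S_i,\mathcal S_j)-\frac\delta4\mu(\mathcal S_i)\mu(\mathcal S_j)\Big).$$

*Part 1.* The trivial partition has value zero, so any union $\mathcal A$ of pieces has $w(\mathcal A,\mathcal A^c)\le\delta/8$. Generate $Y=X+2\epsilon Z$ in two stages, with intermediate point $X'\sim\mu_\tau$. Put $u(X')=\mathbb E[\Pr(X\in\mathcal A\mid Y)\mid X']$. Then
$$\mathbb E[1_{\mathcal A}(X)(1-u(X'))]=\mathbb E[1_{\mathcal A^c}(X)u(X')]=w(\mathcal A,\mathcal A^c).$$
The second stage has variance at least $3\epsilon^2$, so $u$ changes by at most $1/\sqrt{6\pi}<1/4$ over distance $\epsilon$. Hence $\mathcal E=\{u\ge3/4\}$ has $\mathcal E_\epsilon\subset\{u\ge1/2\}$. Markov's inequality gives both bounds.

*Part 2.* Let $\mu'$ be $\mu$ conditioned on a heavy piece $\mathcal S$, and define $w'$ from $\mu'$. For any split of the cells of $\mathcal S$ into $\mathcal A$ and $\mathcal B$, the bound $\rho_{\mathcal S}\le\rho_{\mathbb R^n}$ and minimality give
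$$w'(\mathcal A,\mathcal B)\ge\frac{w(\mathcal A,\mathcal B)}{\mu(\mathcal S)}\ge\frac{\delta^2}{16}\mu'(\mathcal A)\mu'(\mathcal B).$$
So the reversible chain on cells with edge weights $w'$ has conductance at least $\delta^2/32$. Its spectral gap is at least half the squared conductance (Sinclair & Jerrum, 1989).

Now let $X\sim\mu'$, write $\mathcal D(f)=\mathbb E\,\mathrm{Var}(f(X)\mid Y)$, and let $\bar f$ be the cellwise mean of $f$. The gap bound says $\mathrm{Var}\,\bar f\le2048\,\delta^{-4}\mathcal D(\bar f)$.

Within a cell, the laws of $Y$ given different inputs are within total variation $1/2$. Conditioned on that cell, the reversible kernel that adds noise and resamples from the posterior therefore has Dobrushin coefficient at most $1/2$, and gap at least $1/2$. Revealing the cell only reduces expected conditional variance, so $\|f-\bar f\|_2^2\le2\mathcal D(f)$. Consequently
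$$\mathcal D(\bar f)\le2\mathcal D(f)+2\|f-\bar f\|_2^2\le6\mathcal D(f).$$
Since $\mathrm{Var}\,f=\mathrm{Var}\,\bar f+\|f-\bar f\|_2^2$, inequality (2) follows. ∎

### A.2 Proof of Proposition 3.6

We approximate $D$ by a polynomial and bound the Jacobian of that polynomial. We may assume $\mathbb EX=0$ and $\eta\le10^{-4}$. Put $\lambda=\sqrt\eta$ and $J=\lfloor10^{-4}/\eta\rfloor$.

The Poincaré inequality gives $X$ a finite Laplace transform near zero. By Jensen's inequality,
$$\mathbb E[e^{|Z|^2/2}\mid Y=y]=1/\mathbb Ee^{-|y-X|^2/2}\le e^{\mathbb E|y-X|^2/2}.$$
Thus $D$ and its derivatives grow at most polynomially, which justifies the integrations below. Applying the Poincaré inequality entrywise gives
$$\|\nabla^kf(X)\|_2\le|\mathbb E\nabla^kf(X)|+\lambda\|\nabla^{k+1}f(X)\|_2.\tag{3}$$

For $V\in\{X,Y\}$, let $\Lambda_V(\theta)=\log\mathbb Ee^{\langle\theta,V\rangle}$. Define the symmetric Appell tensors $A_k^V$ by
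$$e_\theta^V(y)=e^{\langle\theta,y\rangle-\Lambda_V(\theta)}=\sum_{k\ge0}\frac{\langle A_k^V(y),\theta^{\otimes k}\rangle}{k!}.$$
For a polynomial $F(\theta)=\sum_kF_k[\theta^{\otimes k}]$, with $F_k$ symmetric in its $k$ arguments, put $F^V=\sum_kF_k[A_k^V]$. This map preserves leading terms and commutes with differentiation. It satisfies $\mathbb EF^V(V)=F(0)$ and $\mathbb EF^Y(x+Z)=F^X(x)$.

For a tensor $S$, let $\|S\|_\flat$ be its largest operator norm over all splits of its indices into two nonempty sets. If $S\cdot S'$ contracts at least one pair of indices and leaves a free index on each tensor, then
$$\|S\cdot S'\|_\flat\le\|S\|_\flat\|S'\|_\flat.\tag{4}$$
Indeed, in any split of the free indices into inputs and outputs, one tensor has an input and the other has an output. Directing the contracted indices from the first to the second expresses $S\cdot S'$ as a composition of two operators, each tensored with an identity.

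**Step 1: cumulants.** Let $\kappa_j=\nabla^j\Lambda_X(0)$ and $\Xi(\theta,\xi)=\Lambda_X(\theta+\xi)-\Lambda_X(\theta)-\Lambda_X(\xi)$. Then $e^\Xi=\mathbb E[e_\theta^X(X)e_\xi^X(X)]$.

Iterating (3) gives $\|\langle A_k^X(X),S\rangle\|_2\le k!\lambda^k|S|$. So the part of $e^\Xi-1$ of bidegree $(a,b)$ is a bilinear form on symmetric tensors of norm at most $\lambda^{a+b}$, and it vanishes if $ab=0$. These norms are submultiplicative under products. Expanding $\Xi=\log(1+(e^\Xi-1))$, we can therefore majorize by the series
$$-\log\Big(1-\frac{uv}{(1-u)(1-v)}\Big)=\sum_{a,b\ge1}\frac{(a+b-1)!}{a!\,b!}u^av^b.\tag{5}$$
The part of $\Xi$ of bidegree $(a,b)$ is $\kappa_{a+b}/(a!\,b!)$. Hence
$$\|\kappa_j\|_\flat\le(j-1)!\,\lambda^j\qquad(j\ge2).\tag{6}$$

**Step 2: the polynomial.** Consider vector polynomials $F$ of degree at most $J$ with $F(0)=0$, normed by
$$\|F\|_*=\sum_k\|F_k\|_\flat(4\lambda)^{1-k}.$$
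Here $F_k$ has one output index and $k$ argument indices. We have
$$\mathbb E[F^Y(Y)e_\theta^Y(Y)]=F(\partial_\xi)e^{\langle\theta,\xi\rangle+\Xi(\theta,\xi)}\big|_{\xi=0}=e^{\Xi(\theta,\partial_z)}F(z)\big|_{z=\theta}.$$
Write the part of this series of degree at most $J$ as $F+\mathcal LF$. Since $\mathbb E[Ze_\theta^Y(Y)]=\theta$, the equation $F+\mathcal LF=\mathrm{id}$ says that $F^Y(Y)$ is the orthogonal projection of $Z$ onto polynomials in $Y$ of degree at most $J$.

Expand the exponential acting on the term $F_k$. Each factor of bidegree $(a,b)$ contracts $b$ argument indices with $\kappa_{a+b}/(a!\,b!)$ and creates $a\ge1$ new ones. The differentiation contributes at most $k^b$. The output index stays free, so (4) applies, and symmetrizing does not increase $\|\cdot\|_\flat$. By (6), the factor multiplies the weighted norm by at most
$$\frac{(a+b-1)!}{a!\,b!}u^av^b,\qquad u=\tfrac14,\quad v=4\eta k.$$
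By (5), the norm of $\mathcal L$ on terms of degree $k$ is at most $uv/(1-u-v)\le2\eta J$. The Neumann series gives a solution with
$$\|F-\mathrm{id}\|_*\le1/8.$$
Put $p=F^Y$, $H=\mathrm{id}-F$ and $q=H^Y$. Then $q(Y)=Y-p(Y)$ is the projection of $X$, and hence of $D(Y)$.

**Step 3: approximation.** Fix a coordinate $i$. Let $r=D_i-q_i$, and write $\|r\|_2$ for $\|r(Y)\|_2$. Choose a polynomial $\pi$ of degree at most $J$ such that $\psi(x)=\mathbb E(r-\pi)(x+Z)$ satisfies $\mathbb E\nabla^k\psi(X)=0$ for all $k\le J$. This is a triangular system, so it has a solution.

Gaussian integration by parts gives $\mathbb E[(r-\pi)(Y)Z_i]=0$. Also, $r(Y)$ is orthogonal to $Y_i$ and to $p_i(Y)$. Therefore
$$\|r\|_2^2=-\mathbb E[rZ_i]=-\mathbb E[\pi Z_i]=\mathbb E[(r-\pi)p_i]=\sum_{k=0}^J\frac{\mathbb E\langle\nabla^k\psi(X),\nabla^k(F^X)_i(X)\rangle}{k!}.$$
The last equality is Parseval's identity for the Hermite expansion in $Z$. That identity also gives $\|\nabla^{J+1}\psi(X)\|_2^2\le(J+1)!\,\|r\|_2^2$. Now (3) yields
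$$\|\nabla^k\psi(X)\|_2\le\lambda^{J+1-k}\sqrt{(J+1)!}\,\|r\|_2,$$
$$\frac{\|\nabla^k(F^X)_i(X)\|_2}{k!}\le\sum_{l\ge k}(\lambda J)^{l-k}\|F_l\|_\flat\le2(4\lambda)^{k-1},$$
where we used $4\eta J\le1$ and $\|F\|_*\le2$. Summing over $k$,
$$\|r\|_2\le\sqrt{(J+1)!}\,(4\lambda)^J\le(32\eta J)^{J/2}\le e^{-J}.$$

The Hermite expansion in $Z_j$, with $k\le1+\sqrt{k(k-1)}$, gives
$$\|\partial_jr\|_2^2\le\|r\|_2^2+\|r\|_2\|\partial_j^2r\|_2.$$
Up to sign, $\partial_j^2D_i$ is a third central moment of $Z$ given $Y$, so its $L^2$ norm is at most $C$. Since $q_i$ has degree at most $J$, we have $\|\partial_j^2q_i\|_2\le J\|q_i\|_2\le J$. It follows that
$$\mathbb E|\nabla D(Y)-\nabla q(Y)|^2\le Cn^2Je^{-J}.\tag{7}$$

**Step 4: the Jacobian of $q$.** We have $\nabla q(Y)=\sum_{k=0}^{J-1}(k+1)W_k$, where $W_k$ is the matrix $H_{k+1}[A_k^Y(Y)]$. For $k\ge1$, let $j=\lceil J/k\rceil$ and $d=2jk$, so $2J\le d\le4J$. Differentiate the identity
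$$\mathbb E\prod_{l=1}^{2j}e_{\theta_l}^Y(Y)=\exp\Big(\Lambda_Y\Big(\sum_l\theta_l\Big)-\sum_l\Lambda_Y(\theta_l)\Big).$$
This expresses $\mathbb E(W_k^\top W_k)^j$ as a sum over partitions of the $d$ Appell indices. Each block meets at least two copies of $H_{k+1}$ and carries a cumulant of $Y$.

Fix a partition. List the copies of $H_{k+1}$ in their order in the product, and insert each cumulant just after the first copy it meets. View each tensor as an operator from the indices it shares with earlier tensors to those it shares with later ones. The two outer matrix indices count as earliest and latest. Every tensor has both inputs and outputs, so the resulting matrix has norm at most the product of their $\flat$-norms.

By (6) and the exponential formula for partitions, the products of the cumulant norms sum to at most
$$d!\,z^{-d}\exp\Big(\frac{z^2}2+\sum_{l\ge2}\frac{(\lambda z)^l}{l}\Big)\le(e\sqrt d)^d,\qquad z=\sqrt d.$$
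Taking the trace gives $\mathbb E\|W_k\|^{2j}\le n\|H_{k+1}\|_\flat^{2j}(e\sqrt d)^d$. By Markov's inequality, except with probability $nJ4^{-J}$, all $k$ satisfy $\|W_k\|\le\|H_{k+1}\|_\flat(4e\sqrt J)^k$. Since $16e\lambda\sqrt J\le1/2$, this implies $\|\nabla q(Y)\|\le\|H\|_*\le1/8$. Together with (7), this proves the proposition. ∎

### A.3 Comparing Runs with Diffusions

Once $s$ is chosen, we rescale so that $s=1$. The support then lies in $\mathrm{Ball}(0,N)$. Let $\mu'$ be any distribution on this ball, with denoiser $D'$ and noisy law $\nu=\mu'_1$. By (1), $\nu$ is reversible for the diffusion
$$dY_t=(D'(Y_t)-Y_t)\,dt+\sqrt2\,dB_t.$$
Let $P$ be the law of the stationary diffusion at multiples of $\gamma$ up to an integer time $t$. Let $Q_b$ be the law of a run with drift $b$ started from $\nu$. Then
$$\mathrm{KL}(P\|Q_b)\le\frac t2\,\mathbb E_\nu|b-D'|^2+tN^5\gamma.\tag{8}$$
Indeed, Girsanov's theorem bounds the left side by one quarter of the integrated mean squared difference of the drifts under the diffusion, as in Chen et al. (2023). The map $D'-\mathrm{id}$ is $N^2$-Lipschitz, and reversibility gives $\mathbb E|Y_a-Y_0|^2\le2na$. These facts give (8).

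By the chain rule, the left side of (8) is also the average divergence conditioned on the starting point. We will also use the following consequence of data processing, valid for any event $\mathcal B$:
$$Q(\mathcal B)\ge\exp\Big(-\frac{\mathrm{KL}(P\|Q)+1}{P(\mathcal B)}\Big).\tag{9}$$

### A.4 Proof of Lemma 3.7

**Step 1: choosing the level.** Let $\mu'$ be $\mu$ conditioned on a heavy piece. Then $\mathrm{KL}(\mu'\|\mu)\le\log(4/\delta)$, and de Bruijn's identity gives
$$\frac{d}{d(s^2)}\mathrm{KL}(\mu'_s\|\mu_s)=-\frac1{2s^4}\mathbb E_{\mu'_s}|D'_s-D_s|^2.$$
So $s^{-2}\mathbb E_{\mu'_s}|D'_s-D_s|^2$ has mean at most $4\log(4/\delta)$ over the choice of $s$. There are at most $4/\delta$ heavy pieces. With probability at least $1-\delta/10$, this quantity is at most $(I-1)/2$ for all of them.

Fix such an $s$ and a heavy piece, rescale, and use the notation of A.3. Since $\nu\le(4/\delta)\mu_1$,
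$$\mathbb E_\nu|\hat D-D'|^2\le I.\tag{10}$$

**Step 2: local contraction.** Let $X\sim\mu'$ and $X'=X+2\epsilon Z$. For smooth $F$, put $f(X)=\mathbb E[F(X')\mid X]$. The Gaussian Poincaré inequality gives
$$\mathbb E\,\mathrm{Var}(f(X)\mid X')\le\mathbb E(f(X)-F(X'))^2\le4\epsilon^2\,\mathbb E|\nabla F(X')|^2.$$
By (2), $X'$ has Poincaré constant at most $4(\Gamma+1)\epsilon^2$.

Apply Proposition 3.6 to $X'$ with the remaining noise variance $v=1-4\epsilon^2\ge1/2$. Its denoiser $D''$ satisfies $\nabla D'=I_n+(\nabla D''-I_n)/v$ by (1). So $\|\nabla D''\|\le1/4$ implies $\|\nabla D'\|\le1/4$. Call $y$ *good* if $\|\nabla D'(y)\|\le1/4$, and *bad* otherwise. By our choice of $\sigma$, the bad points have $\nu$-measure at most $e^{-120L}$.

The derivative of $\nabla D'$ is a third central moment, so $\nabla D'$ is $2N^3$-Lipschitz. Put $\varrho=1/(8N^3)$. On the ball of radius $\varrho$ around a good point, the map
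$$\Psi(y)=(1-\gamma)y+\gamma D'(y)$$
is $(1-\gamma/2)$-Lipschitz.

Call a run *ideal* if its drift is $D'$. By (8) and Pinsker's inequality, an ideal run from $\nu$ visits a bad point by time $T$ with probability at most
$$(T/\gamma+1)e^{-120L}+\sqrt{TN^5\gamma}\le e^{-10L}.\tag{11}$$

**Step 3: ideal runs meet.** Take two ideal runs with independent starting points from $\nu$ and identical noise. We claim that, except with probability $e^{-9L}$, they are within $e^{-T/4}$ at times $T-1$ and $T$.

To prove this, we connect the starting points by a chain of typical points. Let $V_0\sim\nu$. Draw $X_i$ from the posterior of $\mu'$ given $V_i$, and put $V_{i+1}=X_i+Z_i'$ with fresh Gaussian noise. Inequality (2) remains true at the larger noise level $1$. The chains $(X_i)$ and $(V_i)$ have positive semidefinite kernels with the same nonzero spectrum, so both have gap at least $1/\Gamma$.

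By convexity, the law of $V_1$ given $V_0$ has $\chi^2$-divergence at most $e^{4N^2}$ from $\nu$. For $j=1+\lceil\Gamma(2N^2+10L)\rceil$, the law of $(V_0,V_j)$ is therefore within total variation $e^{-10L}$ of $\nu\otimes\nu$.

Write $V_i=X_i+Z_i$. The variables $X_i,Z_i,Z_i'$ are independent, so every point of the arc
$$X_i+Z_i\cos\phi+Z_i'\sin\phi,\qquad 0\le\phi\le\pi/2,$$
has law $\nu$. Except with probability $2je^{-10L}$, all the Gaussian vectors have length at most $\sqrt n+\sqrt{20L}$. A fixed grid of angles then joins $V_0$ to $V_j$ by at most $e^{T/10}$ points, with consecutive points within $\varrho$.

Start an ideal run at each of these points, all with the same fresh noise. By (11), all of them stay good except with probability $e^{T/10-10L}$. Neighboring runs are then within $\varrho e^{-t/2}$ at time $t$. The triangle inequality proves the claim.

**Step 4: mixing.** Consider ideal runs from $y$ and $y'$. Adding $(1-t)(y'-y)$ to the first at each time $t\in[0,1]$ gives a run from $y'$ with an extra drift of size at most $(N^2+1)|y-y'|$. By Pinsker's inequality, the laws of the two ideal runs at time $1$ are within total variation $N^2|y-y'|$.

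Let $P_T(y,\cdot)$ be the law at time $T$ of the diffusion started at $y$. Apply the preceding bound from time $T-1$, and use Step 3 and (8). This gives
$$\mathbb E_{y\sim\nu}\,\mathrm{TV}(P_T(y,\cdot),\nu)\le e^{-9L}+N^2e^{-T/4}+2\sqrt{TN^5\gamma}\le\beta/20.\tag{12}$$

**Step 5: cheap runs track ideal runs.** For a run $(\hat Y_k)$ of duration $T$ with drift $\hat D$, put $u_k=(\hat D-D')(\hat Y_k)$. Call the run *cheap* if $\gamma\sum_{k<T/\gamma}|u_k|^2\le L$.

Start the run from $\nu$, and replace $u_k$ by zero from the first step at which this sum would exceed $L$. For $a\in[0,1]$, use the same start and noise to define
$$Y_{k+1}^a=\Psi(Y_k^a)+a\gamma u_k+\sqrt{2\gamma}\,g_k.$$
Then $Y^0$ is ideal, and $Y^1=\hat Y$ whenever $\hat Y$ is cheap.

The process $Y^a$ is an ideal run whose Gaussian inputs receive adapted shifts of total squared length at most $L/2$. The corresponding likelihood ratio has second moment at most $e^{L/2}$. By Cauchy–Schwarz and (11), $Y^a$ visits a bad point with probability at most $e^{-19L/4}$.

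Take a uniform grid of at most $e^{T/10}$ values of $a$, with mesh $\Delta\le\varrho/\sqrt{2L}$. Suppose all these processes stay good. Induction on $k$ gives
$$|Y_k^{a+\Delta}-Y_k^a|\le\Delta\gamma\sum_{l<k}(1-\gamma/2)^{k-1-l}|u_l|\le\Delta\sqrt{2L}\le\varrho.$$
Hence $|Y_k^1-Y_k^0|\le\sqrt{2L}$ for all $k$.

Now take two runs with drift $\hat D$, independent starts from $\nu$, and identical noise. Since $2\sqrt{2L}+1\le4\sqrt L$, Step 3 gives
$$\Pr[\text{both are cheap and they end more than }4\sqrt L\text{ apart}]\le e^{-4L}.\tag{13}$$

**Step 6: a trial succeeds often enough.** By (8) and (10), over time $T$,
$$\mathrm{KL}(P\|Q_{\hat D})\le TI=\beta L/10.$$
Let $\mathcal V$ be the set of starting points $y$ for which the conditional divergence is at most $L$ and $\mathrm{TV}(P_T(y,\cdot),\nu)\le1/10$. Markov's inequality and (12) give $\nu(\mathcal V)\ge1-\beta$.

For $y\in\mathcal V$, consider the law at time $T$ of the run from $y$ with drift $\hat D$. Let $\mathcal G_y$ be the set where its density relative to $\nu$ is at least $e^{-21L}$. The run ends outside $\mathcal G_y$ with probability at most $e^{-21L}$. If $\nu(\mathcal G_y^c)>1/5$, then (9) would make this probability at least $e^{-10(L+1)}$, a contradiction. So for $y,y'\in\mathcal V$, the set $\mathcal G=\mathcal G_y\cap\mathcal G_{y'}$ has $\nu(\mathcal G)\ge3/5$.

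Let $\mathcal B$ be the event that a path starts in $\mathcal G$ and is cheap. By (10), a path drawn from $P$ is cheap with probability at least $9/10$, so $P(\mathcal B)\ge1/2$. Then (9) gives $Q_{\hat D}(\mathcal B)\ge e^{-L}$.

The two runs in (13) are i.i.d. given their shared noise. By Jensen's inequality, both belong to $\mathcal B$ with probability at least $e^{-2L}$. After the first phase of a trial from $y,y'$, the law of the pair dominates $e^{-42L}\nu\otimes\nu$ on $\mathcal G\times\mathcal G$. The trial therefore succeeds with probability at least
$$e^{-42L}(e^{-2L}-e^{-4L})\ge e^{-45L}.$$

Finally, except with probability $m\beta=\delta/10$, every $y_i$ coming from a heavy piece lies in that piece's set $\mathcal V$. Given this, the probability that some pair from the same heavy piece fails all $M$ trials is at most $m^2\exp(-e^L)\le\delta/10$. Adding the failure probability from Step 1 completes the proof. ∎

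### A.5 Proof of Lemma 3.8

Fix $s<\sigma$ and define the smooth $1$-Lipschitz function
$$f(y)=\mathbb E\,\mathrm{dist}\big(y+\sqrt{\sigma^2-s^2}\,Z,\ \mathcal E\big).$$
Rescale so that $s=1$, and consider the stationary diffusion of A.3 with $\mu'=\mu$ on $[0,2T]$. Apply Itô's formula to $f$ along the path and along its time reversal. The drift integrals cancel, leaving
$$f(Y_{2T})-f(Y_0)=\tfrac12(\mathcal M-\mathcal M').$$
Here $\mathcal M,\mathcal M'$ are terminal values of continuous martingales with quadratic variation at most $4T$. So $|f(Y_{2T})-f(Y_0)|\le7L$ except with probability $4e^{-49L^2/(8T)}\le4e^{-60L}$.

By (8), each run of the algorithm is within total variation $e^{-49L}$ of this diffusion at the grid times. There are at most $m^2M$ runs. With probability at least $1-\delta/20$, the function $f$ changes by at most $7L$ between the endpoints of every run.

Return to the original units. Linked vertices then satisfy
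$$|f(y_i)-f(y_j)|\le(14L+4\sqrt L)s\le18L\sigma.$$
By Gaussian concentration, $|\mathrm{dist}(y_i^+,\mathcal E)-f(y_i)|\le L\sigma/2$ for all $i$, except with probability $\delta/20$. Summing along a path of at most $m-1$ links gives a total below $20mL\sigma=K\epsilon$. ∎

### A.6 Proof of Theorem 3.2

*First inequality.* Consider the partition into the heavy pieces and the union of all light pieces. It has at most $1+4/\delta$ parts. Since $m\ge C\delta^{-3}$, with probability at least $1-\delta/10$ the absolute errors of their empirical masses sum to at most $\delta/4$. Assume this event and the event of Lemma 3.7.

The vertex set attaining $\hat h$ consists of all samples from certain heavy pieces, together with some samples from light pieces. Take those heavy pieces, and add light pieces one at a time to match the remaining fraction as closely as possible. This gives a union $\mathcal A$ of pieces with $|\mu(\mathcal A)-\hat h|\le\delta/2$. For every $\tau\le\epsilon$, Lemma 3.5 supplies $\mathcal E$ with
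$$\mu_\tau(\mathcal E)\ge\hat h-\delta\ge\alpha-\delta,\qquad \mu_\tau(\mathcal E_\epsilon)\le\hat h+\delta.$$

*Second inequality.* Fix $\mathcal E$ with
$$\mu_\sigma(\mathcal E)\ge\alpha+\delta,\qquad \mu_\sigma(\mathcal E_{K\epsilon})\le h(\mu_\sigma,\alpha+\delta,K\epsilon)+\delta/2.$$
By Hoeffding's inequality, with probability at least $1-\delta/10$ the points $y_i^+$ estimate both masses within $\delta/2$. Let $U$ be the union of the components containing some $i$ with $y_i^+\in\mathcal E$. Then $|U|\ge\alpha m$. On the event of Lemma 3.8, every $j\in U$ has $y_j^+\in\mathcal E_{K\epsilon}$. Hence
$$\hat h\le|U|/m\le h(\mu_\sigma,\alpha+\delta,K\epsilon)+\delta.$$

The third inequality holds because $\sigma\le K\epsilon$. The failure probabilities sum to less than $\delta$, and the running time is bounded in Appendix B. ∎

### A.7 Proof of Theorem 4.1

The light pieces have total mass below $3\delta/2$. Otherwise some union of them has mass in $[3\delta/2,7\delta/4)$, and Lemma 3.5 with $\tau=0$ gives $h(\mu,\delta,\epsilon)<2\delta$.

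With a random test example, the $m$ labeled vertices are exchangeable. So the probability of a wrong vote equals the expected fraction of wrong votes when each vertex consults a random other member of its component.

Fix a classifier $f$. Call $i$ *safe* if $f$ equals the label of $i$ throughout $\mathrm{Ball}(y_i^+,K\epsilon)$. Apply Lemma 3.8 to $\{f=0\}$; if this set is empty, the following conclusion is immediate. With probability at least $1-\delta/10$, safe vertices in the same component have the same label. In a component with at least two vertices, the expected number of wrong votes is then at most twice the number of unsafe vertices.

On the event of Lemma 3.7, an isolated vertex either comes from a light piece or is the only sample from its heavy piece. Taking the infimum over $f$, the probability of a wrong vote is at most
$$2\,\mathrm{OPT}+\frac{4\delta}{10}+\frac{3\delta}2+\frac4{\delta m}\le2\,\mathrm{OPT}+2\delta.$$

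By Markov's inequality, the test examples whose vote is wrong with probability above $2/5$ have expected mass at most $5\,\mathrm{OPT}+5\delta$. A vote depends on its input $x$ only through $x+sZ$. Moving $x$ by at most $\epsilon$ changes that law by at most $\epsilon/s\le1/20$ in total variation. For every other test example, the correct vote therefore has probability at least $0.55$ throughout $\mathrm{Ball}(x,\epsilon)$. ∎

## B The Proposed Algorithm

### B.1 Pseudocode

**Input:** samples $x_1,\dots,x_m$; denoiser $\hat D$; parameters $\alpha,\epsilon,\delta,R$.

1. Draw $s^2$ uniformly from $[\sigma^2/2,\sigma^2]$ and set $y_i\leftarrow x_i+sz_i$.
2. For each pair $i<j$, repeat $M$ times:
   - Start runs with drift $\hat D_s$ at $y_i$ and $y_j$.
   - Take $T/\gamma$ steps with independent noise, then $T/\gamma$ steps with shared noise.
   - Link $i$ and $j$ if the endpoints are within $4s\sqrt L$.
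3. Find the smallest sum of component sizes that is at least $\alpha m$.

**Output:** that sum divided by $m$.

### B.2 Runtime Analysis

Step 2 makes $O(m^2MT/\gamma)=e^{O(L)}=N^{C_\delta}$ denoiser calls, each followed by $O(n)$ arithmetic operations. Step 3 is a subset-sum problem with positive integers totaling $m$, which dynamic programming solves in $O(m^2)$ time.
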